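# ADAPTIVE CLIENT-SERVER ASSIGNMENT WITHOUT OVERLOAD: THE POWER OF A FEW SPARE SERVERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M=kN$ users are hosted on servers holding at most $k$ users each. A message between two servers costs 1, and migrating a user costs $\alpha\ge1$. We compare randomized online algorithms, on an arbitrary message sequence fixed in advance, with the best dynamic assignment to $N$ servers. For every $\delta>0$, we prove that $\lceil(1+\delta)N\rceil$ servers, none of which is ever overloaded, suffice for a competitive ratio $O_\delta(\log^{80}M)$. With only $N$ servers and $N\ge k^3$, every randomized algorithm has ratio $\Omega(k/\log^4k)$. The upper bound is an existence result, with no bound on running time.

*Keywords:* Client-server assignment, online graph partitioning, Gibbs distributions, competitive analysis.

## 1. Introduction

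Graph partitioning was among the first applications of simulated annealing [1]. In [2], Duong-Ba, Nguyen and Bose apply annealing to the assignment of users to servers. They keep the chain running at a final temperature so that the assignment can follow changes in the traffic. Their convergence bounds, however, concern a fixed cost function and are exponential in the number of users. This leaves open how well any algorithm can follow changing traffic.

We study that question in the model of Avin et al. [3], where load is counted in users and migrations have a price. Without extra resources, the published competitive ratios are $O(k^2N^2)$ [3], $2^{O(k)}N$ [4], and $\tilde O(M^{7/4})$ for two servers [5]. With capacity $(2+\epsilon)k$ one obtains $O(k\log k)$ [3], and with capacity $(1+\epsilon)k$ one obtains $O(kN\log k)$ [6]. Deterministic algorithms have ratio $\Omega(k)$ even with enlarged servers [3].

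For randomized algorithms, the published lower bound is only logarithmic [7]. Polylogarithmic upper bounds are known when the servers are enlarged and the traffic is restricted, either to a hidden perfect partition [7] or to a ring [8, 9]. We know of no published polylogarithmic ratio for arbitrary traffic.

In this paper the traffic is arbitrary and no server is enlarged. We prove two results against an oblivious adversary.

- With $\lceil(1+\delta)N\rceil$ servers of capacity exactly $k$, the ratio is $O_\delta(\log^{80}M)$ for all $k$ and $N$ (Theorem 4.1). For fixed $N$, one spare server is therefore enough.
- With no spare server, the ratio is $\Omega(k/\log^4k)$ whenever $N\ge k^3$ (Theorem 5.1).

For $N=k^3$, an arbitrarily small fixed fraction of spare servers thus changes the ratio from polynomial to polylogarithmic. Our algorithm comes from the minimax theorem and is not efficient. We have not optimized the exponent.

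The main tool is a convex potential built from Gibbs distributions at several fixed temperatures. It is inspired by multiscale entropies [10] and the Burkholder method [11]. We also borrow multilevel splitting [12], random subsets of varying density [13], random hierarchical partitions [14], knapsack-cover truncation [15], and local decoding of Reed–Muller codes [16].

Section 2 collects elementary tools. Section 3 shows how to follow a hidden, moving partition. Section 4 applies this to client-server assignment. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries

Let $V$ be the set of users, with $|V|=M\ge2$. The letter $C$ denotes absolute constants, and $C_\delta$ denotes constants depending only on $\delta$.

### 2.1. Hidden partitions

For a partition $\Pi$ of $V$, let $d_\Pi(u,v)$ be 1 if $u,v$ lie in different parts and 0 otherwise. Let $\operatorname{dist}(\Pi,\Pi')$ be the least number of users whose deletion makes the two partitions equal.

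**Definition 2.1.** (Hidden partition.) *A hidden partition is a finite random sequence of partitions $\Pi_0,\Pi_1,\dots$ on a finite probability space, with $\Pi_0$ deterministic, together with a filtration $(\mathcal F_t)$ of observations. Its posterior distance and its movement up to a stopping time $\sigma$ are*
$$d_t=\mathbb E[d_{\Pi_t}\mid\mathcal F_t],\qquad \operatorname{mov}(\sigma)=\sum_{1\le t\le\sigma}\operatorname{dist}(\Pi_{t-1},\Pi_t).$$

Each $d_t$ is a pseudometric bounded by 1.

### 2.2. Three elementary tools

Define a random vector $\xi\in\mathbb R^V$ as follows. Choose $\nu$ uniformly from $\{2^{-i}:1\le i\le\lceil\log_22M\rceil\}$. Then, independently for each $c$, set $\xi_c=1/\nu$ with probability $\nu$ and $\xi_c=0$ otherwise.

**Proposition 2.1.** *For probability vectors $p,p'$ on $V$, the quantity $\mathbb E_\xi|e^{-p\cdot\xi}-e^{-p'\cdot\xi}|$ is at most $\|p-p'\|_1$. It is at least $1/(C\log M)$ if $p$ and $p'$ have disjoint supports.*

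*Proof.* The first bound follows from $\mathbb E\xi_c=1$. For disjoint supports, the two exponentials lie in $[0,1]$ and are independent given $\nu$. The quantity is therefore at least $\mathbb E\operatorname{Var}(e^{-p\cdot\xi}\mid\nu)$. Independence of the coordinates and Jensen's inequality give
$$\operatorname{Var}(e^{-p\cdot\xi}\mid\nu)\ge e^{-2}\sum_c\nu(1-\nu)(1-e^{-p_c/\nu})^2.$$
If $p_c\ge1/(2M)$, some value of $\nu$ lies in $[p_c/2,p_c]$ and contributes at least $p_c/C$. Such coordinates carry at least half of the mass. ∎

**Proposition 2.2.** *For $\eta>0$ there is a map $y\mapsto\hat y$ on $\mathbb R^V$ such that*
$$\|\hat y-y\|_\infty\le M\eta,\qquad|\hat y_u-\hat y_v|\le(|y_u-y_v|-2\eta)_+,\qquad\|\hat y-\hat y'\|_1\le\|y-y'\|_1.$$

*Proof.* Let $\hat y$ minimize $\frac12\|z-y\|_2^2+\eta\sum_{\{u,v\}}|z_u-z_v|$. Then $y_u-\hat y_u=\eta\sum_w\tau_{uw}$, where $\tau$ is antisymmetric and $\tau_{uw}$ is a subgradient of $|\cdot|$ at $\hat y_u-\hat y_w$. This gives the first bound.

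If $\hat y_u>\hat y_v$, then $\tau_{uv}=1$ and $\tau_{uw}\ge\tau_{vw}$ for all other $w$. This gives the second bound.

For the third, subtract the equations for $y$ and $y'$, multiply by $\epsilon_u=\operatorname{sgn}(\hat y_u-\hat y'_u)$, and sum over $u$. Every term $(\tau_{uw}-\tau'_{uw})(\epsilon_u-\epsilon_w)$ is nonnegative, by monotonicity of subgradients. ∎

**Proposition 2.3.** *Let a changing, initially empty subset of $V$ be divided by tags into clusters of size at most $k$. Call the arrival, departure or retagging of a user an event. One can keep every cluster on a single server, with all loads at most $k$, using at most $\max\{1,4n/k\}$ servers when $n$ users are present. This takes $O(\log M)$ migrations per event, amortized.*

*Proof.* At each step, users first follow their tags, and each new tag opens a server. Any server with load above $k$ is then split into its clusters. Finally, while two nonempty servers have total load at most $k/2$, the lighter is merged into the heavier. Only the net result is executed. Any two remaining servers hold more than $k/2$ users together, which bounds their number.

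Use the potential $\sum x\log_2(M/x)$ over the loads $x$. An event changes it by $O(\log M)$, and a merge lowers it by at least the number of users moved. Splitting a server of load $x>k$ raises it by at most $x\log_2M$. That server has received at least $x/2$ users since its last merge, and those events pay for the split. ∎

## 3. Analysis Framework for Hidden Partitions

The posterior distance can fluctuate a great deal while the hidden partition hardly moves. We will construct functions of the users that respect this distance, but whose movement is controlled by that of the hidden partition.

### 3.1. Gibbs kernels

Fix a scale $\rho\in(0,1]$ and $\Lambda\ge C_0\log^2(M/\rho)$, where $C_0$ is a large absolute constant. Put $J=\lceil\log_2M\rceil\le\sqrt\Lambda$ and take the temperatures
$$T_j=\tfrac12\rho\Lambda^{-1-3j},\qquad0\le j\le J.$$
For a pseudometric $d\le1$, offsets $b_j(c)\in[0,\Lambda/2]$ and $j<J$, define
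$$P_j(u,c)=\frac{e^{-d(u,c)/T_j-b_j(c)}}{Z_j(u)},\qquad m_j(c)=\sum_uP_j(u,c),$$
where $Z_j(u)$ normalizes row $u$. From $Z_j(u)\ge e^{-b_j(u)}$ and the triangle inequality,
$$P_j(u,c)\le e^{\Lambda/2-d(u,c)/T_j},\qquad P_j(v,c)\le e^{2d(u,v)/T_j}P_j(u,c).\tag{3.1}$$

Call $(u,c)$ *near at level $j$* if $d(u,c)\le\Lambda T_j$. Other pairs have $P_j(u,c)\le e^{-\Lambda/2}$. Since $\log(M\Lambda/T_J)=O(\sqrt\Lambda\log\Lambda)$, this weight times any fixed power of $M\Lambda/T_J$ is at most $e^{-\Lambda/3}$. We call such contributions *negligible*.

For $\phi\in\mathbb R^V$, put $R_j\phi(c)=m_j(c)^{-1}\sum_uP_j(u,c)\phi(u)$. Let $Q_j=P_jR_j$ for $j<J$, and $Q_J=I$. These matrices are stochastic, symmetric and positive semidefinite. Define
$$\begin{aligned}\omega_j(\phi)^2=\langle\phi,(I-Q_j)\phi\rangle&=\sum_{u,c}P_j(u,c)(\phi(u)-R_j\phi(c))^2\\&\le\sum_{u,v}P_j(u,v)(\phi(u)-\phi(v))^2.\end{aligned}\tag{3.2}$$
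The inequality holds because a weighted mean minimizes the weighted squared error. Finally, set
$$\mathcal N(g)^2=\|g\|_2^2/T_0+\sum_{j<J}\omega_j(g)^2/T_j.$$

**Proposition 3.1.** *For all $\phi,g\in\mathbb R^V$,*
$$|\langle\phi,g\rangle|\le\sum_{j\le J}T_j\langle\phi,Q_j\phi\rangle+\Lambda^3\mathcal N(g)^2.$$

*Proof.* Let $l<i<J$. For any $h\in\mathbb R^V$,
$$Q_lh(u)-Q_lh(v)=\sum_c(P_l(u,c)-P_l(v,c))(R_lh(c)-h(u)).$$
By (3.1), its square is at most $(e^{2d(u,v)/T_l}-1)^2\sum_cP_l(u,c)(R_lh(c)-h(u))^2$. The tail bound in (3.1) shows that the first factor has $P_i(u,\cdot)$-mean at most $C(\Lambda T_i/T_l)^2$. Hence (3.2) gives
$$\omega_i(Q_lh)\le C\Lambda(T_i/T_l)\,\omega_l(h).\tag{3.3}$$

Put $g_0=g$ and $g_{i+1}=(I-Q_i)g_i$. Then $g_i=g-\sum_{l<i}Q_lg_l$ and $g=\sum_{i\le J}Q_ig_i$. By (3.3), the numbers $z_i=\omega_i(g_i)/\sqrt{T_i}$ satisfy
$$z_i\le\omega_i(g)/\sqrt{T_i}+C\Lambda\sum_{l<i}\Lambda^{-3(i-l)/2}z_l.$$
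This convolution has $\ell_2$ operator norm at most $1/2$, so $\sum z_i^2\le4\sum\omega_i(g)^2/T_i$.

Now sum the inequalities
$$|\langle\phi,Q_ig_i\rangle|\le T_i\langle\phi,Q_i\phi\rangle+\|g_i\|_2^2/(4T_i),$$
and use $\|g_{i+1}\|_2^2/T_{i+1}\le\Lambda^3z_i^2$. ∎

### 3.2. A convex potential

For each of the finitely many values of $\xi$, introduce an auxiliary vector $s_\xi\in[-1,1]^V$. Put $f_\xi(u)=e^{-P_0(u,\cdot)\cdot\xi}$ and
$$\Theta=\sum_{j<i<J}\frac1{T_i}\sum_{u,v,c}P_i(u,v)P_j(u,c)\,(d(u,c)-d(v,c))^2.$$

**Definition 3.1.** (Potential.)
$$\begin{aligned}\Phi(s,d,b)={}&\mathbb E_\xi\Big[\rho\langle s_\xi,f_\xi\rangle+\sum_{j\le J}T_j\langle s_\xi,Q_js_\xi\rangle\Big]+\Lambda^6\Theta\\&+\Lambda^9\sum_{j<J}T_j\sum_u\big(\log Z_j(u)+4b_j(u)\big)+e^{-\Lambda/4}\big(\|d\|_2^2+\|b\|_2^2\big).\end{aligned}$$

The gradient in $s$ will supply the functions we want. The terms without $s$ make $\Phi$ convex, and the offsets prevent any one user from having a large influence.

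**Proposition 3.2.** *The function $\Phi$ is jointly convex in $(s,d,b)$.*

*Proof.* Dots denote derivatives along a line. Put $x_j=\dot P_j/P_j$ and
$$V_j(u)=\sum_cP_j(u,c)x_j(u,c)^2,\qquad W_j(u,v)=\sum_cP_j(u,c)(\dot d(u,c)-\dot d(v,c))^2,$$
$$\mathcal V=\sum_{j<J}T_j\sum_uV_j(u),\qquad\mathcal W=\sum_{j<i<J}\frac1{T_i}\sum_{u,v}P_i(u,v)W_j(u,v).$$
The second derivative of $\log Z_j(u)$ is $V_j(u)$, and $\ddot P_j=P_j(x_j^2-V_j)$. In particular, $\sum_c|\ddot P_j(u,c)|\le2V_j(u)$.

Below we omit negligible multiples of $\|\dot d\|_2^2+\|\dot b\|_2^2$. The last term of $\Phi$ absorbs them.

**Step 1: the terms containing $s$.** Fix $\xi$ and $j<J$. We have $\langle s,Q_js\rangle=\sum_cA_c^2/m_j(c)$, where $A_c=\sum_uP_j(u,c)s(u)$. With $a=A/m=R_js\in[-1,1]^V$, the second derivative of $A^2/m$ is
$$2(\dot A-a\dot m)^2/m+2a\ddot A-a^2\ddot m.$$
Here $\dot A-a\dot m=mR_j\dot s+\sum_u\dot P_j(u,c)(s(u)-a)$. By Cauchy–Schwarz, the first term sums over $c$ to at least $\langle\dot s,Q_j\dot s\rangle-8\sum_uV_j(u)$. The other two terms sum to at least $4\langle\dot s,\dot P_ja\rangle-6\sum_uV_j(u)$.

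Write $f(u)=e^{-Y}$. Since $\dot Y^2\le Y\sum_c\xi_cP_0(u,c)x_0(u,c)^2$, we get
$$\mathbb E_\xi\dot f(u)^2\le V_0(u),\qquad\mathbb E_\xi|\ddot f(u)|\le3V_0(u).\tag{3.4}$$
Recall that $\rho=2\Lambda T_0$. Set
$$g^j=T_j\dot P_jR_js,\qquad g=2\rho\dot f+4\sum_{j<J}g^j.$$
The second derivative of the first term of $\Phi$ is at least
$$\mathbb E_\xi\Big[\sum_{j\le J}T_j\langle\dot s,Q_j\dot s\rangle+\langle\dot s,g\rangle\Big]-C\Lambda\mathcal V\ \ge\ -\Lambda^3\,\mathbb E_\xi\mathcal N(g)^2-C\Lambda\mathcal V,\tag{3.5}$$
where the inequality is Proposition 3.1.

**Step 2: bounding $\mathcal N(g)$.** Let $(u,v)$ be near at level $i>j$, so that $\tau=d(u,v)/T_j\le\Lambda T_i/T_j\le1$. Let $p,p'$ and $x,x'$ be rows $u,v$ of $P_j$ and $x_j$. Then $|p'/p-1|\le C\tau$, $\mathbb E_px=0$, and
$$x'=x+w-\mathbb E_{p'}(x+w),\qquad w(c)=(\dot d(u,c)-\dot d(v,c))/T_j.$$
Consequently,
$$\sum_c\frac{(\dot p'_c-\dot p_c)^2}{p_c}=\mathbb E_p\Big(\frac{p'}px'-x\Big)^2\le CB,\qquad B:=\tau^2V_j(u)+\frac{W_j(u,v)}{T_j^2}.\tag{3.6}$$
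Cauchy–Schwarz now gives
$$(g^j(u)-g^j(v))^2\le C\big(\Lambda^2T_i^2V_j(u)+W_j(u,v)\big).$$
Use this in (3.2) for $i>j$. For $i\le j$, use $\omega_i(g^j)^2\le\|g^j\|_2^2\le T_j^2\sum_uV_j(u)$. Summing the geometric series yields $\sum_j\mathcal N(g^j)^2\le C(\mathcal V+\mathcal W)$.

For $\dot f$, take $j=0$, $Y=p\cdot\xi$ and $Y'=p'\cdot\xi$. We have $Y'\ge Y/8$ and $|Y'-Y|\le C\tau Y$, so
$$|\dot f(u)-\dot f(v)|\le Ce^{-Y/8}\big(\tau Y|\dot Y|+|\dot Y'-\dot Y|\big).$$
Cauchy–Schwarz as in (3.4), together with (3.6), bounds the mean square by $CB$. Thus $T_0\dot f$ obeys in mean square the same estimates as $g^0$. Altogether,
$$\mathbb E_\xi\mathcal N(g)^2\le C\Lambda^2(\mathcal V+\mathcal W).\tag{3.7}$$

**Step 3: the remaining terms.** Consider a term $\mu\Delta^2$ of $\Theta$, with $\mu=P_i(u,v)P_j(u,c)$ and $\Delta=d(u,c)-d(v,c)$. Put $x=x_i(u,v)+x_j(u,c)$. Its second derivative is
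$$2\mu\dot\Delta^2+4\mu x\Delta\dot\Delta+\mu(x^2-V_i(u)-V_j(u))\Delta^2\ \ge\ \mu\dot\Delta^2-\mu(3x^2+V_i(u)+V_j(u))\Delta^2.$$
If $(u,v)$ is near at level $i$, then $|\Delta|\le\Lambda T_i$. Hence $\ddot\Theta\ge\mathcal W-CJ\Lambda^2\mathcal V$. With (3.5) and (3.7),
$$\ddot\Phi\ge(\Lambda^6-C\Lambda^5)\mathcal W+(\Lambda^9-CJ\Lambda^8)\mathcal V\ge0.\qquad∎$$

**Proposition 3.3.** *If $b$ minimizes $\Phi(s,d,\cdot)$, then $\Gamma=\nabla_d\Phi(s,d,b)$ satisfies*
$$|\langle\Gamma,d_\Pi-d_{\Pi'}\rangle|\le\Lambda^{10}\operatorname{dist}(\Pi,\Pi')\quad\text{for all }\Pi,\Pi'.$$

*Proof.* Differentiate the first two terms of $\Phi$ with respect to the entry $P_j(u,c)$. The result is $O(J\Lambda^8T_j)$ for near pairs, and polynomial in $M\Lambda/T_J$ for all pairs. The derivative of $\Phi$ with respect to the *exponent* of that entry is therefore dominated by the $\log Z_j$ term. Up to a negligible error, it equals
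$$(1\pm0.1)\,\Lambda^9T_jP_j(u,c).\tag{3.8}$$
Thus $\partial\Phi/\partial b_j(c)=\Lambda^9T_j\big(4\pm0.1-(1\pm0.1)m_j(c)\big)$. By optimality, $m_j(c)\ge3$ if $b_j(c)>0$, and $m_j(c)\le5$ if $b_j(c)<\Lambda/2$.

For $z>0$, let $S_z=\{c:b_j(c)\ge z\}$. Since $P_j(u,c)\le e^{b_j(u)-b_j(c)}$, for $z>\log M$ we have
$$3|S_z|\le\sum_uP_j(u,S_z)\le|S_{z-\log M}|+|S_z|.$$
If $S_{\Lambda/2}$ were nonempty, repeated doubling would produce more than $M$ users. So $m_j(c)\le5$ for all $j$ and $c$.

It suffices to bound $\sum_v|\Gamma(w,v)|$ for each user $w$. By (3.8), row $w$ and column $w$ of the exponents contribute $O(J\Lambda^9)$. In $\Theta$, for each $i,j$, the triples containing $w$ have total weight at most $1+m_i(w)+m_j(w)\le11$. The explicit factors $\Delta^2$ therefore contribute $O(J^2\Lambda^7)$. The last term of $\Phi$ contributes at most 1. ∎

### 3.3. Tracking and labelling

For families indexed by $\xi$, write $\langle s,y\rangle=\mathbb E_\xi\langle s_\xi,y_\xi\rangle$ and $\|y\|=\mathbb E_\xi\|y_\xi\|_1$. Gradients in $s$ refer to this inner product.

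**Theorem 3.1.** *For every hidden partition there are $\mathcal F_t$-measurable families $\hat y_t$, with values in $[-\rho,2\rho]$, such that:*

1. *$\mathbb E_\xi|\hat y_t(u)-\hat y_t(v)|\le9\Lambda d_t(u,v)$;*
2. *$\mathbb E_\xi|\hat y_t(u)-\hat y_t(v)|\ge\rho/(C\log M)$ whenever $d_t(u,v)>\rho$;*
3. *$\mathbb E\sum_{t\le\sigma}\|\hat y_t-\hat y_{t-1}\|\le2\Lambda^{10}\,\mathbb E\operatorname{mov}(\sigma)$ for every stopping time $\sigma$.*

*Proof.* Define
$$\Psi(y,d)=\min_{s,b}\big[\Phi(s,d,b)-\langle s,y\rangle\big],\qquad\varphi(d)=\min_b\Phi(0,d,b)\ge\Psi(y,d).$$
Start with $s_0=0$ and an optimal $b_0$. For $t\ge1$, let $(s_t,b_t)$ attain $\Psi(y_{t-1},d_t)$. At every time, let $y_t$ and $\Gamma_t$ be the gradients of $\Phi$ in $s$ and $d$ at $(s_t,d_t,b_t)$.

By convexity, $(s_t,b_t)$ also attains $\Psi(y_t,d_t)$, and $\Gamma_t$ is a subgradient of $\Psi(y_t,\cdot)$ at $d_t$. In particular, $\Psi(y_0,d_0)=\varphi(d_0)$. Optimality over the cube gives $\langle s_t,y_{t-1}-y_t\rangle=\|y_t-y_{t-1}\|$. Hence
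$$\begin{aligned}\Psi(y_t,d_t)&=\Psi(y_{t-1},d_t)+\|y_t-y_{t-1}\|\\&\ge\Psi(y_{t-1},d_{t-1})+\langle\Gamma_{t-1},d_t-d_{t-1}\rangle+\|y_t-y_{t-1}\|.\end{aligned}$$

Sum up to $\sigma$ and take expectations. Since $\Gamma_{t-1}\mathbf 1_{t\le\sigma}$ is $\mathcal F_{t-1}$-measurable, we may replace $d_t-d_{t-1}$ by $d_{\Pi_t}-d_{\Pi_{t-1}}$. Proposition 3.3 bounds these terms in total by $\Lambda^{10}\mathbb E\operatorname{mov}(\sigma)$. Applied to a subgradient of $\varphi$ at $d_\sigma$, it gives the same bound on $\mathbb E\varphi(d_\sigma)-\varphi(d_0)$. This proves item 3 for $y$.

Apply Proposition 2.2 to each $y_{t,\xi}$ with $\eta=2T_J$. This preserves item 3. Explicitly,
$$y=\rho f+2\sum_{j<J}T_jP_jR_js+2T_Js.$$
Proposition 2.2 removes the contribution of the last term to differences between users. By (3.1), $\|P_j(u,\cdot)-P_j(v,\cdot)\|_1\le4d(u,v)/T_j$. Item 1 follows from Proposition 2.1.

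Finally, $|\hat y-\rho f|\le3\rho/\Lambda$, which gives the stated range. If $d(u,v)>\rho=2\Lambda T_0$, no user is near both $u$ and $v$ at level 0. The two rows of $P_0$ then have disjoint supports up to negligible mass, and Proposition 2.1 gives item 2. ∎

We next round these functions into classes that respect the size bound exactly.

**Theorem 3.2.** *Let $\gamma\in(0,1]$, $L(\gamma)=C\gamma^{-1}\log^{26}(M/\gamma)$ and $\eta=\gamma/(100M)$. For every hidden partition one can label the users at each time $t$, using $\mathcal F_t$ and an independent seed drawn once, as follows. There are adapted numbers $c_t\ge0$ with*
$$\mathbb E\sum_{t\le\sigma}c_t\le L(\gamma)\,\mathbb E\operatorname{mov}(\sigma)\tag{3.9}$$
*for every stopping time $\sigma$. For each fixed history of observations:*

*(a) the labels of $u,v$ differ at time $t$ with probability at most $L(\gamma)d_t(u,v)$;*

*(b) the expected number of label changes at step $t$ is at most $c_t$;*

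*(c) with probability at least $1-\eta$, all label classes at time $t$ have $d_t$-diameter at most $\gamma$;*

*(d) if the parts of $\Pi_t$ always have size at most $k$ for $t\ge t_0$, then the probability that some class has more than $k$ users during $[t_0,t_1]$ is at most $\eta(1+\sum_{t_0<t\le t_1}c_t)$.*

*Proof.* Let $H=\lceil\log_22M\rceil$. Apply Theorem 3.1 at the scales $\rho_j=\gamma2^{-j}$, $0\le j\le H$, with a common $\Lambda=O(\log^2(M/\gamma))$. Call the results $\hat y^j$.

A *probe* at depth $j$ draws $\xi$ and a uniform threshold $\theta\in[-\rho_j,2\rho_j]$. It gives user $u$ the bit $\mathbf 1[\hat y^j_{t,\xi}(u)\ge\theta]$. Draw $r=\lceil C\log^2M\rceil$ probes at each depth. The depth-$j$ *address* of a user lists its bits at depths $0,\dots,j$.

Mark each possible depth-$j$ address independently with probability $\min\{1,\lambda2^{-j}\}$, where $\lambda=C\log^2M\ge1$. The *basic label* of a user is its deepest marked address. The final label lists $m=\lceil\log_2(1/\eta)\rceil+1$ independent basic labels.

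Two basic labels differ only if, at some depth, the addresses differ and one of them is marked. The probability is at most
$$\frac{C\lambda r}\gamma\sum_j\mathbb E_\xi|\hat y^j_t(u)-\hat y^j_t(v)|.$$
The same estimate compares one user at consecutive times. Let $c_t$ be the expected number of basic label changes, summed over the $m$ copies. Then (a), (b) and (3.9) follow from Theorem 3.1.

Fix $t$. With probability at least $0.9$, for every $j$, users sharing a depth-$j$ address are within distance $\rho_j$. Taking $m$ copies proves (c).

For (d), condition on this event for one copy. The nonempty address classes are the nodes of a forest. Choose a representative user in each node. Consider a node $A$ with excess $e=|A|-k>0$, and draw $\Pi$ from the posterior law of $\Pi_t$.

With probability at least $1/2$, every user lies in the same part of $\Pi$ as the representative of its leaf. At least $e$ users of $A$ lie outside the part of its representative. On that event, each of them belongs to a proper descendant of $A$ whose representative is separated from its parent's representative. A depth-$j$ node has this property with probability at most $2^{1-j}$. Consequently, for some depth $j$ below $A$,
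$$\sum_{A'\subseteq A\text{ at depth }j}2^{-j}\min\{e,|A'|\}\ge\frac e{4H}.$$

If $\lambda2^{-j}\ge1$, all these nodes are marked. Otherwise, Chernoff's bound shows that the marked ones contain at least $e$ users, except with probability $\exp(-\lambda/(32H))$. In that case at most $k$ users have basic label $A$. A union bound over the at most $M(H+1)$ nodes shows that one copy has all classes of size at most $k$ with probability at least $1/2$.

A violation at $t_0$ therefore has probability at most $2^{-m}$. A first violation at $t>t_0$ requires one copy to change a label and all other copies to violate the bound at time $t$. This has probability at most $2^{1-m}c_t$. ∎

## 4. Application to Client-Server Assignment

### 4.1. Problem formulation

Let $M=kN$, and let $X_0$ place $k$ users on each of $N$ servers. At time $t$, a request $(u_t,v_t)$ is revealed. The algorithm chooses an assignment $X_t$ with at most $k$ users per server. It pays $\alpha\ge1$ for each migrated user, and 1 if $X_t$ separates $u_t$ and $v_t$. Serving requests before migrating changes costs by at most a factor of two.

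Let OPT be the least offline cost with $N$ servers. An algorithm is *$R$-competitive* if its expected cost on every fixed sequence is at most $R\cdot\mathrm{OPT}+B$, with $B$ independent of the sequence.

It suffices to prove this inequality in expectation for every known distribution on sequences of a fixed length, with uniform $R$ and $B$. Indeed, the game of each length is finite, so the minimax theorem gives one randomized algorithm for all sequences of that length. Padding with requests $(u,u)$ covers shorter sequences. A diagonal compactness argument then gives one algorithm for all lengths.

Fix such a distribution. Let $\mathcal F_t$ be generated by the first $t$ requests, and write $\mathbb P_t=\mathbb P(\cdot\mid\mathcal F_t)$. An optimal solution $X_t^*$ for the whole sequence defines a hidden partition.

### 4.2. Algorithm with spare servers

Classes of size at most $k$ can still pack badly, for instance if they all have size just above $k/2$. We therefore guess which large classes belong together. We then trim each guessed group using the posterior *conditioned on that guess*.

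Assume $\delta\le1$. Put $a=\delta/16$, $K=\lceil2/a\rceil$ and $L_1=L(1)$. Let $\gamma=1/(C'_\delta L_1)$, with $C'_\delta$ chosen below.

---

**Algorithm 1** A trial started at time $t_0$

1. Draw a fresh seed for the labelling of Theorem 3.2 applied to $X^*$ with parameter $\gamma$. Call its labels *global* and its classes at time $t_0$ *cells*. A cell is *large* if it has at least $ak$ users, and *small* otherwise.
2. Draw $X'$ from the posterior law of $X^*_{t_0}$. For each server of $X'$, collect the large cells having more than half of their users there. Each nonempty collection is a *group*.
3. For any nonempty set $G$ of large cells, let $E_G$ be the event that one server of $X^*_{t_0}$ holds more than half of every cell in $G$. Let $U_G(t)$ be the users whose current global label is that of a cell in $G$.
4. For each group $G$, run a *local* labelling from Theorem 3.2 with parameter 1 under $\mathbb P_{t_0}(\cdot\mid E_G)$. Its hidden partition is $X_t^*$ on $U_G(t)$, with singletons elsewhere. It starts at a dummy time just before $t_0$, with $U_G(t_0)$ as a single part.
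5. A group *dies* at the first $t$ with $\mathbb P_t(E_G)<\frac12\mathbb P_{t_0}(E_G)$. A user in $U_G(t)$ for a live group has *tag* $(G,\text{local label})$. Every other user has its global label as its tag.

---

At the dummy time, all users of a group have the same tag, by Theorem 3.2(a). Let $D_t$ be the number of users in large cells outside all groups, plus the number of tag changes from the dummy time through time $t$. The trial *fails* as soon as $D_t>a^2M$ or some tag is shared by more than $k$ users.

**Claim 4.1.** *Until it fails, a trial can keep users with equal tags together on $\lceil(1+\delta)N\rceil$ servers of capacity $k$, using $O(M\log M)$ migrations in total.*

*Proof.* Use $N$ main servers and a pool managed by Proposition 2.3. Plan the allocation at the dummy time. Give each group its own main server. Add small cells to the main servers greedily, provided that the receiving server's load stays at most $(1-a)k$. If a small cell does not fit, every main load exceeds $(1-2a)k$, so at most $2aM$ users remain.

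All other tags, including future ones, belong to the pool. Users follow their tags. If a main server would exceed $k$ at a time $t\ge t_0$, all its tags are transferred permanently to the pool.

Such a server has more than one tag, so its initial load was at most $(1-a)k$. Reaching load $x>k$ required at least $ax$ arrivals. Transfers therefore involve at most $D_t/a\le aM$ users in total.

The pool holds at most $2aM+a^2M+aM\le4aM$ users. It needs at most $\max\{1,\delta N\}\le\lceil\delta N\rceil$ servers and sees $O(M)$ events. ∎

**Claim 4.2.** *Given the requests, a trial gives $u,v$ different tags at time $t$ with probability at most $(L(\gamma)+2^{K+1}L_1)\,d_t(u,v)$.*

*Proof.* Theorem 3.2(a) handles different global labels. Now fix the global seed and suppose that the global labels agree. We use two facts:

- A set $G$ is drawn as a group with probability at most $\mathbb P_{t_0}(E_G)$. While it is alive, this is at most $2\mathbb P_t(E_G)$.
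- A server holds a majority of at most $K$ large cells. So each cell belongs to at most $2^K$ sets $G$ for which $E_G$ holds.

A local labelling therefore separates $u,v$ with probability at most
$$2L_1\sum_{G:\,u\in U_G(t)}\mathbb P_t(E_G\text{ and }X_t^*\text{ separates }u,v)\le2^{K+1}L_1d_t(u,v).\qquad∎$$

For an assignment $X$ to $N$ full servers, let $\pi(X)$ be the law of $K$ independent uniform users from a uniformly chosen server. Put $\pi_t=\mathbb E[\pi(X_t^*)\mid\mathcal F_t]$. If $X$ and $\tilde X$ differ on $m$ users, then
$$\|\pi(X)-\pi(\tilde X)\|_1\le2Km/M.\tag{4.1}$$

**Claim 4.3.** *Let $t_1\ge t_0$ be a stopping time. Let $m$ count the migrations of $X^*$ in $(t_0,t_1]$, and let $c$ be the sum of the global numbers $c_t$ over that interval. Conditionally on $\mathcal F_{t_0}$,*
$$\mathbb P(\text{failure by }t_1)\le\frac18+C_\delta L_1\,\mathbb E\Big[\frac{m+c}M+\frac{\|\pi_{t_1}-\pi_{t_0}\|_1^2}\gamma\Big].$$

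*Proof.* Call a user *misplaced* if its server in $X^*_{t_0}$ holds at most half of its cell. Let $I$ be the number of misplaced users. In a cell of diameter at most $\gamma$, a user is misplaced with probability at most $2\gamma$. Theorem 3.2(c) thus gives $\mathbb EI\le3\gamma M$. This also bounds the expected number of users in large cells outside all groups.

*Local changes.* Let $c^G_t$ be the numbers of the local labelling for $G$. Fix the global seed. By the first fact in Claim 4.2, their expected sum over live groups, up to $t_1$, is at most
$$2\sum_G\mathbb E\sum_{t_0\le t\le t_1}\mathbb P_t(E_G)c^G_t=2\sum_G\mathbb E\Big[\mathbf 1_{E_G}\sum_{t_0\le t\le t_1}c^G_t\Big].$$

On $E_G$, the first step of the local hidden partition moves only misplaced users. Later steps move only users who migrate in $X^*$ or who enter or leave $U_G$. Apply (3.9) under each conditional law, use the second fact in Claim 4.2, and average over the seed. The resulting bound is
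$$2^{K+1}L_1\,\mathbb E[I+m+2c].\tag{4.2}$$

*Deaths.* Fix the global seed again. The process $|\mathbb P_t(E_G)-\mathbb P_{t_0}(E_G)|$ is a submartingale. By optional stopping, the expected number of deaths is at most
$$2\sum_G\mathbb E|\mathbb P_{t_1}(E_G)-\mathbb P_{t_0}(E_G)|.\tag{4.3}$$
Only sets with $|G|\le K$ contribute.

Let $f_{A,i}$ be the fraction of large cell $A$ on server $i$ of $X^*_{t_0}$, and let $\chi_{A,i}=\mathbf 1[f_{A,i}>1/2]$. Then $\mathbf 1_{E_G}=\sum_i\prod_{A\in G}\chi_{A,i}$. Since $\chi\le2f$ and $\sum_Af_{A,i}\le1/a$, telescoping the products gives
$$\sum_G\Big|\mathbf 1_{E_G}-\sum_i\prod_{A\in G}f_{A,i}\Big|\le e^{2/a}\sum_{A,i}|\chi_{A,i}-f_{A,i}|\le\frac{2e^{2/a}I}{ak}.$$

For $G=\{A_1,\dots,A_j\}$, the sum $\sum_i\prod_{A\in G}f_{A,i}$ is $N$ times the $\pi(X^*_{t_0})$-measure of $A_1\times\dots\times A_j\times V^{K-j}$. For each $j$, these sets are disjoint. With (4.1) and (4.3), this shows that
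$$k\,\mathbb E[\text{deaths}]\le C_\delta\,\mathbb E\big[I+m+M\|\pi_{t_1}-\pi_{t_0}\|_1\big].\tag{4.4}$$

*Conclusion.* A group initially has fewer than $2k$ users, and it gains users only through global label changes. Hence (4.2) and (4.4) give
$$\mathbb ED_{t_1}\le C_\delta L_1\,\mathbb E\big[\gamma M+m+c+M\|\pi_{t_1}-\pi_{t_0}\|_1\big].$$
Apply Markov's inequality and $x\le\gamma+x^2/\gamma$. The constant $C_\delta$ does not depend on $\gamma$, so a large $C'_\delta$ makes the resulting constant term at most $1/10$.

By Theorem 3.2(d), an oversized tag class has probability at most $(N+1)/(100M)\le1/50$, plus $1/M$ times the sum of $\mathbb Ec$ and (4.2). The claim follows. ∎

**Theorem 4.1.** *For every $\delta>0$, all $k,N$ with $M=kN\ge2$, and every $\alpha\ge1$, there is a randomized $O_\delta(\log^{80}M)$-competitive algorithm that uses $\lceil(1+\delta)N\rceil$ servers of capacity $k$.*

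*Proof.* Divide time into periods. A period starting at $t_0$ ends at the first $t_1$ for which a trial started at $t_0$ has failed with probability above $1/2$, given the requests. The next period starts at $t_1$. These are stopping times of $(\mathcal F_t)$. Claim 4.3, applied with $t_1=t_0$, shows that no period ends immediately.

Within a period, simulate independent trials from $t_0$ and follow the first one that has not failed. Given the requests, trial $i$ is reached with probability at most $2^{1-i}$, independently of its own randomness. By Claim 4.2, the expected communication cost is
$$O_\delta(\log^{52}M)\,\mathbb E\sum_td_t(u_t,v_t).$$
The last expectation is the expected communication cost of $X^*$. By Claim 4.1, each period uses $O(M\log M)$ migrations in expectation, including switches between trials.

It remains to count the periods. Let $n$ be their number, and let $m^*$ count all migrations of $X^*$. Consider
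$$\psi(\pi)=\sum_z(\pi_z+M^{-K})\log(\pi_z+M^{-K}).$$
Its gradient has entries $O(K\log M)$. By Pinsker's inequality,
$$\tfrac14\|\pi_{t_1}-\pi_{t_0}\|_1^2\le\psi(\pi_{t_1})-\psi(\pi_{t_0})-\langle\nabla\psi(\pi_{t_0}),\pi_{t_1}-\pi_{t_0}\rangle.$$

Sum over the periods, stopping the last one at the end of the sequence. In expectation, the differences in the gradient terms may be replaced by $\pi(X^*_{t_1})-\pi(X^*_{t_0})$. Since $X_0$ is deterministic, (4.1) bounds both these terms and the telescoped difference of $\psi$. We obtain
$$\mathbb E\sum_{\text{periods}}\|\pi_{t_1}-\pi_{t_0}\|_1^2\le C_\delta(\log M)\,\mathbb Em^*/M.$$

The probability that a period ends is at most twice the failure probability in Claim 4.3. Summing that claim and using (3.9),
$$\mathbb En-1\le\tfrac14\mathbb En+C_\delta L_1\big(L(\gamma)+\gamma^{-1}\log M\big)\,\mathbb Em^*/M.$$
Thus $\mathbb En\le2+O_\delta(\log^{78}M)\,\mathbb Em^*/M$. The expected total cost is at most
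$$O_\delta(\log^{79}M)\,\mathbb E\,\mathrm{OPT}+O(\alpha M\log M).$$
The reduction in Section 4.1 completes the proof. ∎

## 5. Lower Bound without Spare Servers

When every server is full, a few users can enforce a parity constraint on large sets of users. We first construct a hard sequence of such constraints.

**Claim 5.1.** *For large $k$ there are $n\le k^{2+o(1)}$, an odd $q=O(\log^2k)$, a random $x\in\{0,1\}^n$, and a random sequence of at most $kn/q$ parity checks with the following properties. Each check involves $q$ coordinates and is satisfied by $x$. Any online player who modifies a vector $y$ to satisfy the latest check makes $\Omega(kn/q)$ bit flips in expectation.*

*Proof.* Let $h$ be least with $h^h\ge k$. Take a field $\mathbb F$ of characteristic two with $h^2\le|\mathbb F|<2h^2$. Put $q=|\mathbb F|-1$ and $n=|\mathbb F|^h$.

Choose a uniform polynomial $f$ in $h$ variables, of degree below $h$ in each variable. Let $x_p\in\mathbb F_2$ be the trace of $f(p)$. By interpolation, there are points $p_1,\dots,p_k$ whose bits are independent and uniform. The total degree is below $|\mathbb F|-1$, so $f$ sums to zero on every line. Thus $x_p$ is the parity of the other $q$ bits on any line through $p$.

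In stage $i$, present this check for $\ell=\lfloor n/(8q)\rfloor$ independent uniform lines through $p_i$. The player's vector at the start of the stage is independent of $x_{p_i}$, so it violates each check with probability $1/2$.

Let $w$ be the expected number of flips in the stage. A new check contains an already flipped coordinate with probability at most $2qw/n$. Hence $w\ge\ell(1/2-2qw/n)$, which gives $w\ge2\ell/5$. Sum over the $k$ stages. ∎

An *item* is a set of users that must stay together. We encode each check as a partition of the users into items.

For each coordinate $j$, reserve disjoint *home sets* for four items: $A_j,A'_j$ of size $\lfloor k/2\rfloor$, and $B^0_j,B^1_j$ of size $\lceil k/2\rceil$. Divide the remaining users into $N-2n$ home sets of size $k$. Call $q+1$ of these *collectors*. Every item equals its home set, except as follows.

Consider an even-parity check. For its $i$-th coordinate $j$, where $1\le i\le q$, change the sizes by these amounts:

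| Item | $A_j$ | $A'_j$ | $B^0_j$ | $B^1_j$ |
|---|---|---|---|---|
| Change | $-10^5i-10010$ | $-10^5i-10100$ | $+10^5i$ | $+10^5i-1$ |

Shrink half of the collectors by 31022 and the other half by 31202. The released users enlarge the $B$ items and form the following small items, called *tokens*:

| Size | 10010 | 10011 | 10100 | 10101 | 11000 | 11002 |
|---|---|---|---|---|---|---|
| Number | $q$ | $q+1$ | $q+1$ | $q$ | $(q+1)/2$ | $(q+1)/2$ |

This involves $O(q^2)$ users. They are chosen by a fixed rule that depends only on the check and never touches the first $\lceil k/3\rceil$ users of a home set. For an odd-parity check, interchange the roles of $B^0_j$ and $B^1_j$ for its first coordinate.

Given a packing, put $y_j=1$ if $A_j$ shares a server with $B^1_j$, and $y_j=0$ otherwise.

**Claim 5.2.** *For large $k$, every packing of these items on $N$ servers of capacity $k$ satisfies the check. Conversely, if $x$ satisfies the check, there is a packing that pairs $A_j$ with $B_j^{x_j}$ and $A'_j$ with $B_j^{1-x_j}$ for all $j$.*

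*Proof.* It suffices to treat an even check. The $4n$ items of size about $k/2$ cannot share a server with a collector or a full item, and no three of them fit together. They therefore occupy $2n$ servers in pairs.

The $B$ items of the $i$-th checked coordinate fit only with $A$ or $A'$ items of checked coordinates of index at least $i$. By descending induction, each checked coordinate is paired within itself. The unchecked pairs leave no gaps.

Suppose that $z$ checked coordinates have $y_j=1$. Such a coordinate leaves gaps 10011 and 10100. Every other checked coordinate leaves gaps 10010 and 10101. All servers are full, so each of these gaps takes one token. Each collector takes three tokens, and the only possibilities are
$$31022=2\cdot10010+11002=2\cdot10011+11000,$$
$$31202=2\cdot10100+11002=2\cdot10101+11000.$$
Exactly $z$ tokens of size 10010 go to collectors, and they go in pairs. Hence $z$ is even.

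Conversely, for even $z$, use the four displayed combinations $z/2$, $(q+1-z)/2$, $(q+1-z)/2$ and $z/2$ times respectively. This places all remaining tokens and fills all collectors. ∎

**Theorem 5.1.** *For large $k$, every $N\ge k^3$ and every $\alpha\ge1$, any randomized online algorithm with $N$ servers of capacity $k$ has competitive ratio $\Omega(k/\log^4k)$.*

*Proof.* For each check of Claim 5.1, request a spanning path of every item, and repeat this list $\lceil2\alpha M\rceil$ times. An algorithm that never has all items intact during these repetitions pays at least 1 per repetition. That would pay for visiting a packing and returning. At the loss of a constant factor, we may therefore assume that it visits a packing for every check.

By Claim 5.2, its vectors $y$ play the game of Claim 5.1. Flipping $y_j$ moves at least $k/3$ users of $A_j$ or $B^1_j$. The expected cost is thus $\Omega(\alpha k^2n/q)$.

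The offline algorithm arranges the home sets according to $x$, at cost $O(\alpha kn)$. It then moves $O(q^2)$ users per check and pays for no request. Its cost is $O(\alpha knq)$.

Repeating the experiment independently makes the initial arrangement and any additive constant irrelevant. The ratio is $\Omega(k/q^2)=\Omega(k/\log^4k)$. ∎

**Note:** Replace every user by a block of $r$ users. If $k=r\kappa$, with $\kappa$ large and $N\ge\kappa^3$, the same proof gives the bound $\Omega(\kappa/\log^4\kappa)$ even against an algorithm with capacity $k+r-1$.

## 6. Conclusion

A randomized online assignment can follow arbitrary traffic within a polylogarithmic factor of the optimum, without overloading any server, when a fixed fraction of spare servers is available. Without spare servers and with $N\ge k^3$, it must lose a factor almost linear in the capacity. It remains open to obtain the upper bound efficiently and with a small exponent, and to determine the exact ratio when there is no spare server.
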